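# A regularity theorem for sequence submodularity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Submodularity; Sequence submodularity; Regularity; Random rearrangements; Approximation schemes

**Abstract.** There are $q^T$ sequences of length $T$ over $q$ elements, and a reward function may distinguish all of them. We show that little of this freedom is useful when the reward is nonnegative, is defined on all sequences (repetitions allowed), and is monotonic and submodular under insertion at any position. For such a function, every sequence, whatever its length, can be cut into $q^{O(\varepsilon^{-8})}$ consecutive blocks so that shuffling each block uniformly at random retains a fraction $1-\varepsilon$ of its value in expectation. The proof rests on a resampling theorem whose error does not depend on the number of elements. This error decays polylogarithmically in the number of cells into which the sequence is divided, and we prove that such a slow decay is unavoidable. As a consequence, maximization over any horizon reduces, up to a factor $1-\varepsilon$, to maximization over a horizon polynomial in $q$. For fixed $q$ and $\varepsilon$, we also prove a two-sided version of the result. It allows the function to be approximated on all sequences of length at most $T$, and to be approximately optimized under any finite-automaton constraint, in polynomial time.

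## 1. Introduction

In search, monitoring and scheduling, a small repertoire of actions is often used many times, and the reward depends on the order in which the actions are taken. Order is what makes these problems large. With $q$ actions and horizon $T$, there are at most $(T+1)^q$ ways to decide how often each action is used, but there are $q^T$ sequences.

Bernardini, Fagnani and Piacentini [1] introduced a natural diminishing return condition for this setting. Inserting an element anywhere never lowers the reward, and the gain from an insertion can only shrink when other elements are inserted. They proved that a greedy algorithm achieves a fraction $1-1/e$ of the optimum. This leaves a more basic question open: how much can the order of a sequence contribute to such a function? Nothing in the definition appears to exclude a reward for an intricate local pattern, repeated or varied along the whole horizon.

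In this paper, we show that such rewards are necessarily small. Let $J$ be a nonnegative function that satisfies the conditions of [1] on all sequences over $q\ge2$ elements. Our main result (Theorem 2) is the following.

> Every sequence $S$ can be cut into at most $q^{O(\varepsilon^{-8})}$ consecutive blocks so that, after each block is shuffled uniformly at random, the expected value is at least $(1-\varepsilon)J(S)$. Moreover, some rearrangement of $S$ with at most $q^{O(\varepsilon^{-8})}$ runs of equal elements has value at least $(1-\varepsilon)J(S)$.

The cuts may depend on $J$. Their number is independent of the length of $S$ and polynomial in $q$. It follows that one may commit to each action for so many consecutive steps that only $q^{O(\varepsilon^{-8})}$ decisions remain (Corollary 3).

The main tool is a resampling theorem (Theorem 1) whose bound does not involve $q$ at all. For instance, suppose that a sequence consists of at least $2^{C\varepsilon^{-6}}$ rounds with the same composition, where $C$ is an absolute constant. Then a uniformly random rearrangement loses at most a fraction $\varepsilon$ of its value in expectation, however large the alphabet is (Corollary 1). We show that an exponential dependence on a power of $1/\varepsilon$ is necessary in Theorem 1 (Theorem 4).

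The statements above are one-sided: they say that fine order cannot help much. For fixed $q$, we prove that it cannot hurt much either (Theorem 3). This yields approximation schemes for both maximization and minimization under arbitrary constraints given by a finite automaton (Corollary 4). The constants are very large, so these algorithms are of theoretical interest only.

After reviewing related work in Section 2, we fix the setting in Section 3 and collect elementary facts in Section 4. Section 5 proves the resampling theorem, and Section 6 derives the regularity theorems from it. Section 7 treats optimization, Section 8 contains the lower bound, and Section 9 concludes.

## 2. Related work

For monotonic submodular set functions, the greedy algorithm achieves $1-1/e$ under a cardinality constraint [2]. No better constant is possible with a number of evaluations polynomial in the size of the ground set [3].

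Streeter and Golovin [4] and Alaei, Makhdoumi and Malekian [5] extended the greedy guarantee to sequence functions with diminishing returns for appended elements. Zhang et al. [6] refined it through curvature. Other models are based on graphs [7] or on position-dependent rewards [8]. Our results do not concern these classes.

We work with the insertion-based notion of [1]. Qian et al. [9] call it strong submodularity and match the factor $1-1/e$ with an evolutionary algorithm. We know of no better published guarantee for this class, even for two elements, and of no published structure theorem for it.

Axenovich, Person and Puzynina [10] proved a regularity lemma that cuts a word into pieces with nearly uniform letter densities. Hàn, Kiwi and Pavez-Signé [11] showed that such densities govern the frequencies of short subsequences. Our choice of blocks in Section 6 is a weighted version of the increment argument of [10], using entropy as in Tao [12]. The new part is the proof that uniform densities control an arbitrary submodular function, which need not be expressible through short subsequences.

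We also borrow three standard tools: the greedy inequality [2,5], interpolation between independent random sets [13], and Edmonds' theory of polymatroids [14].

## 3. Problem statement

Let $\Omega$ be a finite set of $q\ge 2$ elements, also called letters. As in [1], $\mathbb H(\Omega)$ is the set of finite sequences over $\Omega$, and $\perp$ denotes concatenation. We write $\sigma^n$ for $n$ consecutive copies of $\sigma$. A sequence has at most $R$ *runs* if it is a concatenation of at most $R$ such powers. A *rearrangement* of $S$ is a sequence with the same number of copies of each letter.

A set $\mathcal I\subseteq\mathbb H(\Omega)$ is *closed* if it contains all subsequences of its members. The fully extendable sets of [1] are closed. A letter is *free* in $\mathcal I$ if inserting it anywhere in a member of $\mathcal I$ gives a member of $\mathcal I$. In $\mathbb H(\Omega)$, all letters are free.

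**Definition 1.** Let $\mathcal I$ be closed. A function $J:\mathcal I\to[0,\infty)$ is **admissible** if

$$J(Q\perp\sigma\perp R)\ge J(Q\perp R)$$

and

$$J(Q\perp\sigma\perp R\perp\tau\perp S)-J(Q\perp\sigma\perp R\perp S)\le J(Q\perp R\perp\tau\perp S)-J(Q\perp R\perp S)$$

for all letters $\sigma,\tau$, whenever the sequences involved belong to $\mathcal I$.

These are the $\mathcal I$-monotonicity and $\mathcal I$-submodularity of [1]. Equivalently, for every $S\in\mathcal I$, the function $A\mapsto J(S_A)$ is monotonic and submodular, where $S_A$ is the subsequence of $S$ on the set of positions $A$. Algorithms access $J$ by evaluating it.

### 3.1. Running example

A sensor with $q$ modes looks for a target. Fix $0<\phi\le1/2$. With probability $9/10$ the target is passive, and every look finds it with probability $\phi$. Otherwise it is reactive: it has finitely many states, with initial distribution $u$, and a look may make it change state.

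Let $M_\sigma(i,j)$ be the probability that a look in mode $\sigma$ misses a reactive target in state $i$ and leaves it in state $j$. Assume that the row sums of $M_\sigma$ are at most $1-\phi$ and its diagonal entries are at least $1-2\phi$. The detection probability is

$$J(S)=1-\tfrac9{10}(1-\phi)^{|S|}-\tfrac1{10}\,u^{\mathsf T}M_{S_1}\cdots M_{S_{|S|}}\mathbf 1 .$$

The matrices need not commute, so $J$ depends on the order. Since $\|I-M_\sigma\|_\infty\le3\phi$, the first and second differences of the matrix term at a sequence of length $n$ are at most $\frac3{10}\phi(1-\phi)^n$ and $\frac9{10}\phi^2(1-\phi)^n$ in absolute value. The passive term dominates both, so $J$ is admissible on $\mathbb H(\Omega)$. Our results bound the number of mode changes needed for near-optimal detection, independently of the horizon and of the number of states.

## 4. Preliminary results on sequence submodularity

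It is convenient to place letters on a time axis. A *token* is a nonempty sequence together with a real time. A *configuration* is a finite set of tokens with distinct times. Its value $J(X)$ is the value of the sequence obtained by reading its tokens in time order. If this sequence is in $\mathcal I$, then $J$ is monotonic and submodular on the subsets of $X$.

For a time interval $v$, let $X\cap v$ and $X\setminus v$ be the sets of tokens of $X$ inside and outside $v$. For an interval or a set of tokens $v$, put

$$\Delta(v,X)=J(X)-J(X\setminus v).$$

Submodularity gives, for disjoint $v_1,\dots,v_n$,

$$\sum_i\Delta(v_i,X)\le\Delta\Big(\bigcup_i v_i,X\Big)\le J(X). \tag{1}$$

It also implies that the gain from adding several sets of tokens is at most the sum of their separate gains. The next fact is standard (see [15]).

**Lemma 1.** *Let $f$ be monotonic and submodular on the subsets of a finite set $X$. If a random subset $Y$ contains each element with probability at least $\rho$, then $\mathbb Ef(Y)\ge\rho f(X)+(1-\rho)f(\varnothing)$.*

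**Proof.** Enumerate $X$ as $e_1,e_2,\dots$ and put $a_i=f(\{e_1,\dots,e_i\})-f(\{e_1,\dots,e_{i-1}\})\ge0$. By submodularity, $f(Y)\ge f(\varnothing)+\sum_{e_i\in Y}a_i$. Take expectations. □

We extend functions of a nonnegative integer to real arguments by linear interpolation.

**Lemma 2.** *Let $\sigma$ be free and $Q\perp R\in\mathcal I$. Then $n\mapsto J(Q\perp\sigma^n\perp R)$ is nondecreasing and concave. The same holds for $n\mapsto\mathbb EJ(X\cup\{z_1,\dots,z_n\})$, where the $z_i$ are i.i.d. tokens made of free letters, with nonatomic times, independent of $X$.*

**Proof.** The gain of the $(n+1)$-th copy or token can only increase when the $n$-th is removed. After this removal, its expected gain equals that of the $n$-th. □

By Jensen's inequality, a Poisson number of such tokens with mean $t$ can therefore be replaced by $\lfloor t\rfloor$ tokens, plus one more with probability $t-\lfloor t\rfloor$, without decreasing the expected value.

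## 5. A resampling theorem on arbitrary alphabets

Let $J$ be admissible on a closed set $\mathcal I$. Divide the time axis $[0,m)$ into $m$ unit intervals, called *cells*. We are given the following data, where $\sigma$ ranges over the free letters.

- A fixed configuration $B$, the *background*, whose sequence is in $\mathcal I$.
- A random configuration $P$, obtained by including finitely many fixed tokens independently, with arbitrary probabilities. Each of these tokens is a single free letter, and their times differ from those of $B$.
- Numbers $d_\sigma\ge0$ such that, in every cell, the expected number of copies of $\sigma$ in $P$ is at most $d_\sigma$.
- Integers $r_\sigma$ with $1\le r_\sigma\le\max\{1,d_\sigma\}$.
- A nonatomic measure $\lambda$ on $[0,m)$ that gives mass one to each cell.

Let $\Pi$ be the configuration in which tokens $\sigma^{r_\sigma}$ occur at the times of a Poisson process with intensity $(d_\sigma/r_\sigma)\lambda$. These processes are independent of each other and of $P$.

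**Theorem 1.** *Let $k\ge5$ be an integer and $m=k^{2k^5\lceil\ln k\rceil}$. For all data as above,*

$$\mathbb EJ(B\cup\Pi)\ge\Big(1-\frac{20\ln k}{k}\Big)\,\mathbb EJ(B\cup P).$$

For $0<\varepsilon<1$, let $m(\varepsilon)$ be this value of $m$ for the least $k\ge5$ with $20\ln k/k\le\varepsilon$. Then

$$m(\varepsilon)\ge 2/\varepsilon,\qquad \ln m(\varepsilon)=O\big(\varepsilon^{-5}\ln^7(2/\varepsilon)\big). \tag{2}$$

The proof gradually exchanges $P$ for $\Pi$, so it has to show that new tokens are about as useful as old ones. This is easy to see for a sparse random sequence placed in an empty window (Lemma 3). Deleting a small fraction $\eta$ of a window recovers a fraction $\eta$ of the benefit of emptying it (Lemma 4). We apply this to many nested windows around a point, deleting from disjoint rings. The benefits accumulate, while each token is deleted only with small probability (Lemma 5).

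### 5.1. Random probes

Let $Z_t$ be the sequence read on $[0,t]$ from independent Poisson processes that produce the tokens $\sigma^{r_\sigma}$ at rates $d_\sigma/r_\sigma$. Given a configuration $X$ and an unoccupied time $z$, write the sequence of $X$ as $Q\perp R$, split at $z$. The gain of a *probe* of size $t$ is

$$\Gamma_z(t,X)=\mathbb EJ(Q\perp Z_t\perp R)-J(Q\perp R).$$

All expectations are finite, because an admissible function grows at most linearly with the length. The derivative in $t$ is

$$\Gamma'_z(t,X)=\sum_\sigma\frac{d_\sigma}{r_\sigma}\,\mathbb E\big[J(Q\perp Z_t\perp\sigma^{r_\sigma}\perp R)-J(Q\perp Z_t\perp R)\big]. \tag{3}$$

It is nonnegative and, by submodularity, nonincreasing in both $t$ and $X$. Hence $\Gamma_z(t,X)/t$ is nonincreasing in $t$, and

$$\Gamma'_z(t,X)\le\Gamma_z(t,X)/t\le\Gamma'_z(0,X). \tag{4}$$

If an interval $v$ contains no token of $X$, the gain is the same for all $z\in v$. We then denote it by $\Gamma_v(t,X)$.

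The following lemma is a form of the greedy inequality.

**Lemma 3.** *Suppose that $X\cap v=\varnothing$ and that $n\ge1$ is real. Let $A$ be a random set of one-letter tokens in $v$, with free letters, in which the expected number of copies of each $\sigma$ is at most $nd_\sigma$. Then, for $t>0$,*

$$\mathbb EJ(X\cup A)-J(X)\le(1+n/t)\,\Gamma_v(t,X).$$

**Proof.** Take $Z_t$ independent of $A$. Let $N_\sigma$ count the copies of $\sigma$ in $A$, and put

$$\psi_\sigma(i)=J(Q\perp Z_t\perp\sigma^i\perp R)-J(Q\perp Z_t\perp R).$$

Insert $Z_t$ just before the letters of $A$, and then separate the gains of the different letters. Monotonicity and submodularity give

$$J(X\cup A)\le J(Q\perp Z_t\perp R)+\sum_\sigma\psi_\sigma(N_\sigma).$$

For fixed $Z_t$, the function $\psi_\sigma$ is concave and nondecreasing, with $\psi_\sigma(0)=0$. We claim that

$$\mathbb E\psi_\sigma(N_\sigma)\le(nd_\sigma/r_\sigma)\,\psi_\sigma(r_\sigma).$$

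If $r_\sigma=1$, this follows from $\psi_\sigma(i)\le i\psi_\sigma(1)$. Otherwise $nd_\sigma\ge r_\sigma$, and it follows from $\mathbb E\psi_\sigma(N_\sigma)\le\psi_\sigma(nd_\sigma)$ and concavity. By (3), the left-hand side of the lemma is thus at most $\Gamma_v(t,X)+n\Gamma_v'(t,X)$. Now apply (4). □

**Lemma 4.** *Let $z\in v$, and let $u_1,\dots,u_n$ be disjoint subintervals of $v$. Obtain $X'$ from $X$ by emptying each $u_i$ independently with probability $\eta$. Then*

$$\mathbb E\Gamma_z(t,X')\ge(1-\eta)\Gamma_z(t,X)+\eta\big[\Gamma_v(t,X\setminus v)-D\big],$$

*where $D=\Delta(v,X)-\sum_i\Delta(u_i,X)\ge0$.*

**Proof.** The function $f(Y)=J(Y)+\Gamma_z(t,Y)$ is the expected value of $Y$ with the probe inserted, so it is monotonic and submodular. Apply Lemma 1 to the tokens in $\bigcup_i u_i$, keeping the others fixed. Together with monotonicity, this gives

$$\mathbb Ef(X')\ge(1-\eta)f(X)+\eta f(X\setminus v).$$

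By (1), $\mathbb EJ(X')\le J(X)-\eta\sum_i\Delta(u_i,X)$. Subtracting the second inequality from the first proves the claim. Nonnegativity of $D$ also follows from (1). □

### 5.2. Thinning at many scales

Set

$$b=L=k^2,\qquad N=k^3\lceil\ln k\rceil,\qquad\eta=k^{-3},$$

so that $m=b^{LN}$ and $(1-\eta)^N\le1/k$. A *node of height $h$* is an interval $v=[(i-1)b^h,ib^h)$ contained in $[0,m)$, with $i$ an integer. Its size is $|v|=\lambda(v)=b^h$. Put $h_l=(l-1)N$.

Fix $x,y\in[0,1]$. Let $X^0$ consist of $B$, of each token of $P$ with probability $x$, and of each token of $\Pi$ with probability $y$, independently. For $l=1,\dots,L$, *stage $l$* empties each node of height $h_l$ independently with probability $\eta$, turning $X^{l-1}$ into $X^l$. A given time survives the first $l$ stages with probability

$$\pi_l=(1-\eta)^l\ge1-1/k.$$

Define $G_l(x,y)=\mathbb EJ(X^l)$ and $M=\mathbb EJ(B\cup P\cup\Pi)$. The usual differentiation formulas for independent and Poisson sampling [13,16] give

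$$x\,\partial_xG_l=\mathbb E\sum_{p\in X^l\cap P}\Delta(\{p\},X^l), \tag{5}$$

$$\partial_yG_l=\pi_l\int\mathbb E\big[\Gamma'_z(0,X^l)\,\big|\,z\text{ survives }l\text{ stages}\big]\,d\lambda(z). \tag{6}$$

By (1) and (5), $0\le x\,\partial_xG_l\le M$. By (6), $G_l$ is concave in $y$, and therefore $y\,\partial_yG_l\le M$.

The errors will be measured by

$$\Phi_l=\sum_{u\text{ of height }h_l}\mathbb E\Delta(u,X^{l-1})\quad(1\le l\le L+1)$$

and

$$e_l=\frac1{\pi_{l-1}}\Big[\frac{\Phi_{l+1}}{1-\eta}-\Big(1-\frac1b\Big)\Phi_l\Big]\quad(1\le l\le L).$$

These quantities depend on $(x,y)$. By (1), $0\le\Phi_l\le M$.

**Lemma 5.** *For every $(x,y)$, we have $e_l\ge0$ and $\sum_{l=1}^Le_l\le3M$. Moreover, fix $l$ and $\kappa>0$, and put*

$$\Lambda_j=\sum_{v\text{ of height }h_l+j}\mathbb E\,\Gamma_v\big(\kappa|v|/k,\;X^l\setminus v\big),\qquad 1\le j\le N.$$

*Then*

$$\frac{\kappa}{k\pi_l}\,\partial_yG_l\ge\Big(1-\frac1k\Big)\min_j\Lambda_j-e_l. \tag{7}$$

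**Proof.** Fix a time $z$ that is not the time of any of the fixed tokens. Let $v_0\subset\dots\subset v_N$ be the nodes of heights $h_l,\dots,h_l+N$ that contain $z$, and put $t_j=\kappa|v_j|/k$.

Let $Y_j$ be obtained from $X^{l-1}$ by performing only those deletions of stage $l$ that lie outside $v_j$. Let $\mathcal A$ be the event that $z$ survives the first $l-1$ stages, and define

$$\gamma_j=\mathbb E[\Gamma_z(t_j,Y_j)\mid\mathcal A]/t_j.$$

The configuration $Y_{j-1}$ arises from $Y_j$ by emptying each node of height $h_l$ in $v_j\setminus v_{j-1}$ with probability $\eta$. The corresponding error in Lemma 4 is

$$D_j=\Delta(v_j,Y_j)-\sum_{u\subseteq v_j\setminus v_{j-1}}\Delta(u,Y_j)\ge0,$$

where $u$ ranges over nodes of height $h_l$.

We have $Y_j\setminus v_j=X^l\setminus v_j$. This configuration is independent of $\mathcal A$, which depends only on deletions inside $v_0$. Also, $\mathbb E[D_j\mid\mathcal A]\le\mathbb ED_j/\pi_{l-1}$, because $D_j\ge0$. Since $\Gamma_z(t,\cdot)/t$ is nonincreasing in $t$, Lemma 4 gives

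$$\gamma_{j-1}\ge(1-\eta)\gamma_j+\frac{\eta}{t_j}\Big[\mathbb E\Gamma_{v_j}(t_j,X^l\setminus v_j)-\frac{\mathbb ED_j}{\pi_{l-1}}\Big].$$

Iterating, and using $\gamma_N\ge0$, we obtain

$$\gamma_0\ge\sum_{j=1}^N\frac{\eta(1-\eta)^{j-1}}{t_j}\Big[\mathbb E\Gamma_{v_j}(t_j,X^l\setminus v_j)-\frac{\mathbb ED_j}{\pi_{l-1}}\Big]. \tag{8}$$

We next bound $\mathbb ED_j$. Given $Y_j$, each token of $Y_j\cap v_j$ belongs to $X^l$ with probability $1-\eta$. Lemma 1 therefore gives

$$\mathbb E\Delta(v_j,X^l)\ge(1-\eta)\,\mathbb E\Delta(v_j,Y_j).$$

For $u\subseteq v_j$, the configurations $Y_j\subseteq X^{l-1}$ agree on $u$, so $\Delta(u,Y_j)\ge\Delta(u,X^{l-1})$. Hence

$$\mathbb ED_j\le\frac{\mathbb E\Delta(v_j,X^l)}{1-\eta}-\sum_{u\subseteq v_j\setminus v_{j-1}}\mathbb E\Delta(u,X^{l-1}).$$

Divide by $|v_j|$ and integrate over $z$. Since $h_l+j\le h_{l+1}$, inequality (1) shows that the first term contributes at most $\Phi_{l+1}/(1-\eta)$. Each node $u$ is counted in the sum for a set of times of measure $(1-1/b)|v_j|$. Thus

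$$0\le\int\frac{\mathbb ED_j}{\pi_{l-1}|v_j|}\,d\lambda(z)\le e_l. \tag{9}$$

If stage $l$ does not empty $v_0$, then $Y_0=X^l$. This event is independent of $Y_0$ and $\mathcal A$. By (4) and (6), it follows that $\int\gamma_0\,d\lambda\le\partial_yG_l/\pi_l$. Integrating (8) and using (9), we get

$$\frac{\kappa}{k\pi_l}\,\partial_yG_l\ge\sum_{j=1}^N\eta(1-\eta)^{j-1}(\Lambda_j-e_l).$$

The weights sum to a number between $1-1/k$ and $1$, which proves (7).

Finally, $e_l\ge0$ by (9), and telescoping gives

$$\sum_{l=1}^Le_l\le\frac{k}{k-1}\Big[1+L\Big(\frac\eta{1-\eta}+\frac1b\Big)\Big]M=\frac k{k-1}\Big[2+\frac{k^2}{k^3-1}\Big]M\le3M.\qquad\square$$

### 5.3. Proof of Theorem 1

We first combine Lemmas 3 and 5. Let $\kappa\ge\pi_l/k$ and $0\le\tau\le M$. Suppose that a random set $A\subseteq P$ has the following properties at each of the heights $h_l+1,\dots,h_l+N$:

1. for each node $v$ of that height, $A\cap v$ is independent of $X^l\setminus v$ and contains, in expectation, at most $\kappa|v|d_\sigma$ copies of each $\sigma$;
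2. summing over the nodes of that height, $\sum_v\mathbb E\big[J((X^l\setminus v)\cup(A\cap v))-J(X^l\setminus v)\big]\ge\tau$.

For these nodes, $\kappa|v|\ge k-1\ge1$. Lemma 3 with $n=\kappa|v|$ and $t=n/k$ gives $\Lambda_j\ge\tau/(k+1)$. By (7),

$$\frac\kappa{\pi_l}\,\partial_yG_l\ge\frac{k-1}{k+1}\,\tau-ke_l\ge\tau-\frac{2M}k-ke_l. \tag{10}$$

Let $\bar G$ be the average of $G_1,\dots,G_L$. By Lemma 5, the average of $ke_l$ is at most $3M/k$. We apply (10) twice. In both cases, the independence in property 1 holds because every node used in the first $l$ stages lies either inside $v$ or outside it.

*Exchanging old tokens for new ones.* Let $x\ge1/k$, and take $A=X^l\cap P$ and $\kappa=x\pi_l$. By submodularity and (1), the term of $v$ in property 2 is at least $\mathbb E\sum_{p\in A\cap v}\Delta(\{p\},X^l)$. By (5), we may take $\tau=x\,\partial_xG_l$. Averaging (10) over $l$ gives

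$$x(\partial_x\bar G-\partial_y\bar G)\le5M/k.$$

Integrating along the line $y=1-x$, we obtain

$$\bar G(1,0)-\bar G\Big(\frac1k,1-\frac1k\Big)\le\frac{5M\ln k}k. \tag{11}$$

*Removing the remaining old tokens.* Now let $x=0$ and $y=1-1/k$. Sample each token of $P$ with probability $1/k$, and let $A$ consist of the sampled tokens that survive $l$ stages. Then $\mathbb EJ(X^l\cup A)=G_l(1/k,y)$.

The gain of $A$ over $X^l$ is at most the sum of the gains of the sets $A\cap v$. Each of these gains can only increase when $X^l$ is replaced by $X^l\setminus v$. We may therefore take $\kappa=\pi_l/k$ and $\tau=G_l(1/k,y)-G_l(0,y)$. Averaging (10) and using $y\,\partial_y\bar G\le M$, we obtain

$$\bar G\Big(\frac1k,1-\frac1k\Big)-\bar G\Big(0,1-\frac1k\Big)\le\frac M{k-1}+\frac{5M}k. \tag{12}$$

Lemma 1 gives $\bar G(1,0)\ge\mathbb EJ(B\cup P)-M/k$, and monotonicity gives $\bar G(0,y)\le\mathbb EJ(B\cup\Pi)$. Together with (11) and (12), these show that, for $k\ge5$,

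$$\mathbb EJ(B\cup P)-\mathbb EJ(B\cup\Pi)\le\frac{5\ln k+7.25}{k}\,M\le\frac{10\ln k}k\,M.$$

If the left-hand side is negative, there is nothing to prove. Otherwise,

$$M\le\mathbb EJ(B\cup P)+\mathbb EJ(B\cup\Pi)\le2\,\mathbb EJ(B\cup P),$$

and the theorem follows. □

### 5.4. Two direct consequences

Neither of the next two bounds depends on the size of the alphabet.

**Corollary 1.** *Let $J$ be admissible on $\mathbb H(\Omega)$. Let $S$ be a concatenation of at least $m(\varepsilon)/\varepsilon$ sequences, called rounds, that are rearrangements of one another. Then a uniformly random rearrangement of $S$ has expected value at least $(1-2\varepsilon)J(S)$.*

**Proof.** Put $m=m(\varepsilon)$. Delete fewer than $m$ rounds, chosen uniformly at random, so that the number left is a multiple of $m$. By Lemma 1, this loses at most $\varepsilon J(S)$ in expectation.

Distribute the remaining rounds equally among the cells, in order. Apply Theorem 1 with empty background, $r_\sigma=1$, Lebesgue measure, and $d_\sigma=n_\sigma/m$, where $n_\sigma$ counts the copies of $\sigma$ in $S$. By Lemma 2, the Poisson number of copies of each $\sigma$ can be replaced by exactly $n_\sigma$. Independent uniform times then give a uniformly random rearrangement. □

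**Corollary 2.** *Let $J$ be admissible on a closed set $\mathcal I$ in which $\sigma$ is free, and let $m=m(\varepsilon)$. Suppose that $B^1\perp\dots\perp B^m\in\mathcal I$, and that each of $S$ and $S'$ is obtained from it by inserting $d\ge1$ copies of $\sigma$ into every $B^i$, at arbitrary places. Then $J(S')\ge(1-\varepsilon)J(S)$.*

**Proof.** Put the letters of $B^i$ in cell $i$, and let $P$ consist of the copies inserted to form $S$. For each copy inserted to form $S'$, choose a short time interval in the corresponding cell and gap of the background. Take these intervals disjoint, and let $\lambda$ spread mass $1/d$ uniformly on each.

With $d_\sigma=d$, $r_\sigma=1$ and all other rates zero, $\Pi$ has a Poisson number of copies with mean one in each interval. Applying Lemma 2 to one interval at a time gives $\mathbb EJ(B\cup\Pi)\le J(S')$. Theorem 1 completes the proof. □

## 6. A detailed analysis of arbitrary sequences

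### 6.1. Polynomially many blocks suffice

A general sequence does not consist of similar rounds. We will find a scale at which it nearly does, when positions are weighted by their contribution to $J$. The weights come from the following theorem of Edmonds [14]. If $f$ is monotonic and submodular on a finite set $V$, with $f(\varnothing)=0$, and $c\in[0,\infty)^V$, then

$$\max\{w(V):0\le w\le c,\ w(A)\le f(A)\ \ \forall A\subseteq V\}=\min_{D\subseteq V}\big[c(D)+f(V\setminus D)\big]. \tag{13}$$

Here $w(A)=\sum_{p\in A}w_p$.

**Lemma 6.** *Let $J$ be admissible, with $J(\varnothing)=0$ and $J(S)=1$. Let $n_\sigma$ count the copies of $\sigma$ in $S$. There are weights $w_p\ge0$ on the positions of $S$, with sum one, such that $J(S_A)\ge w(A)$ for every $A$, and $w_p\le1/n_\sigma$ whenever $S_p=\sigma$.*

**Proof.** Use (13) with $f(A)=J(S_A)$ and $c_p=1/n_{S_p}$. Suppose that $D$ contains $i_\sigma$ copies of $\sigma$. By submodularity and concavity, summing over the letters that occur in $S$,

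$$1-f(V\setminus D)\le\sum_\sigma\big[J(\sigma^{n_\sigma})-J(\sigma^{n_\sigma-i_\sigma})\big]\le\sum_\sigma\frac{i_\sigma}{n_\sigma}J(\sigma^{n_\sigma})\le c(D).$$

Thus the minimum in (13) equals one. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $|\Omega|=q\ge2$ and $0<\varepsilon<1$, let $J$ be admissible on $\mathbb H(\Omega)$, and let $S\in\mathbb H(\Omega)$. Then:*

1. *$S$ can be cut into at most $q^{C\varepsilon^{-8}}$ consecutive blocks such that shuffling the blocks internally, uniformly and independently, gives expected value at least $(1-\varepsilon)J(S)$;*
2. *some rearrangement of $S$ with at most $q^{C\varepsilon^{-8}}$ runs has value at least $(1-\varepsilon)J(S)$.*

**Proof.** The case $J(S)=J(\varnothing)$ is trivial. Otherwise, after subtracting $J(\varnothing)$ and scaling, we may assume $J(\varnothing)=0$ and $J(S)=1$. Put $\delta=\varepsilon/6$ and $m=m(\delta)$, and take the weights of Lemma 6.

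*Step 1: choosing a scale.* A position $p$ with letter $\sigma$ is *light* if $w_p\le\delta/(qn_\sigma)$. Light positions have total weight at most $\delta$.

For every other position, let $\mu_p$ be the least number of the form $2^{-i}/n_\sigma$, with $i\ge0$ an integer, that is at least $w_p$. Call $(\sigma,i)$ the *type* of $p$. Then $w_p\le\mu_p<2w_p$, the number $\mu_p$ depends only on the type, and there are at most $q'=q\lceil\log_2(q/\delta)\rceil$ types.

Represent the non-light positions, in order, by consecutive intervals of lengths $\mu_p$. They fill an interval $[0,U)$ with $0<U\le2$. Its *segments of depth $j$* are its $m^j$ equal consecutive subintervals. A position is *split at depth $j$* if its interval is not contained in a single segment of that depth.

Let $c_j$ be the total length of the positions split at depth $j+1$ but not at depth $j$. Let $H_j$ be the conditional entropy, in natural units, of the type at a uniform point of $[0,U)$, given its segment of depth $j$. The numbers $c_j$ and $H_j-H_{j+1}$ are nonnegative, and their sums over $j$ are at most $2$ and $\ln q'$, respectively. Hence there is a depth

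$$0\le j<\lceil(2+\ln q')/\delta^2\rceil \tag{14}$$

at which both numbers are at most $\delta^2$. Fix this depth. We call its segments *parents*, and those of depth $j+1$ *children*.

*Step 2: equalizing the children.* For a child $i$ and a type $\theta$, let $a_{i\theta}$ be the length of child $i$ covered by positions of type $\theta$. Let $a'_{i\theta}\le a_{i\theta}$ count only positions that lie entirely in that child. A bar denotes the average over the $m$ children of the same parent.

Pinsker's inequality and Jensen's inequality give

$$\sum_{i,\theta}(a_{i\theta}-\bar a_{i\theta})_+=\frac12\sum_{i,\theta}|a_{i\theta}-\bar a_{i\theta}|\le\frac U2\sqrt{2(H_j-H_{j+1})}\le\sqrt2\,\delta.$$

If the positions of a type are longer than a child, then $a'_{i\theta}=0$ for all $i$. For the remaining types, the sum of $a_{i\theta}-a'_{i\theta}$ is at most $c_j+2/m$. Indeed, fewer than $m^j$ positions are split at depth $j$, and those of the remaining types have length at most $2/m^{j+1}$. Using $a'-\bar a'\le(a-\bar a)+(\bar a-\bar a')$ and (2), we obtain

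$$\sum_{i,\theta}(a'_{i\theta}-\bar a'_{i\theta})_+\le\sqrt2\,\delta+\delta^2+\frac2m\le3\delta. \tag{15}$$

Form a random subsequence $O$ of $S$ as follows.

- Keep every position split at depth $j$. Call these positions *pivots*.
- Keep each position of type $\theta$ contained in child $i$ with probability $\min\{1,\bar a'_{i\theta}/a'_{i\theta}\}$, independently.
- Discard all other positions.

The expected discarded weight is at most $\delta+c_j+3\delta\le5\delta$. By Lemma 6,

$$\mathbb EJ(O)\ge1-5\delta. \tag{16}$$

*Step 3: defining the blocks.* Consider each boundary between two parents. If it lies inside the interval of a pivot, cut $S$ immediately before and after that pivot. Otherwise, cut $S$ once between the two non-light positions that meet at the boundary.

This gives at most $2m^j$ blocks. Each pivot is a block by itself. Positions contained in the same parent belong to the same block, and positions contained in different parents belong to different blocks.

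Consider a block that is not a pivot, and let $N_\sigma$ count its copies of $\sigma$ in $S$. In any child of the corresponding parent, the expected number of retained positions of a type is at most the average number of positions of that type contained in a child. Summing over types, the expected number of retained copies of $\sigma$ in each child is at most $N_\sigma/m$.

The part of $O$ in this block therefore satisfies the hypotheses of Theorem 1, with the children as cells and $d_\sigma=N_\sigma/m$. This is trivially true for a block with only light positions. We use Lebesgue measure and an empty background, and leave the choice of the $r_\sigma$ open for the moment.

*Step 4: resampling.* Let $O_1,\dots,O_K$ be the parts of $O$ in the non-pivot blocks. They are independent. Replace them, from left to right, by the corresponding Poisson sequences.

At step $i$, condition on the current sequences $Q$ and $R$ on the two sides of $O_i$. Apply Theorem 1 to the admissible function

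$$Y\mapsto J(Q\perp Y\perp R)-J(Q\perp R).$$

The expected loss is at most $\delta$ times the expected gain of $O_i$ in this context. The context contains $O_{i+1},\dots,O_K$, so by submodularity the expected loss is at most

$$\delta\,\mathbb E\big[J(O_i\perp\dots\perp O_K)-J(O_{i+1}\perp\dots\perp O_K)\big].$$

These bounds telescope to at most $\delta J(S)=\delta$. By (16), the resulting random sequence has expected value at least $1-6\delta=1-\varepsilon$.

*Step 5: restoring the counts.* For claim 1, take $r_\sigma=1$. By Lemma 2, we may replace each Poisson count by $N_\sigma$, one block and one letter at a time. The result is an independent uniform shuffle of every block.

For claim 2, take $r_\sigma=\max\{1,\lfloor N_\sigma/m\rfloor\}$, so that $t=N_\sigma/r_\sigma<2m$. Replace the Poisson number of tokens $\sigma^{r_\sigma}$ by $\lfloor t\rfloor$ tokens, plus one more with probability $t-\lfloor t\rfloor$. By the first part of Lemma 2, this last token can be replaced by a token that is always present and has length $N_\sigma-\lfloor t\rfloor r_\sigma$ (it is omitted if this length is zero). Neither replacement decreases the expected value.

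Every outcome is now a rearrangement of $S$ with at most $4qm^{j+1}$ runs, and some outcome has value at least $1-\varepsilon$. By (2) and (14), both $2m^j$ and $4qm^{j+1}$ are at most $q^{C\varepsilon^{-8}}$. □

### 6.2. A two-sided version

At the price of a much worse dependence on $q$, we can compress a sequence in a way that does not depend on $J$ and preserves its value in both directions.

Put $m=m(\varepsilon/q)$. Given $S$ with $n_\sigma$ copies of $\sigma$, let $d_\sigma=\lfloor n_\sigma/m\rfloor$. For each letter with $d_\sigma\ge1$, divide its first $md_\sigma$ occurrences into $m$ successive groups of size $d_\sigma$, and gather each group at the place of its last member. Leave all other occurrences where they are. The resulting sequence $S^\flat$ is a rearrangement of $S$ with fewer than $2mq$ runs.

**Theorem 3.** *For every admissible $J$ on $\mathbb H(\Omega)$ and every $S\in\mathbb H(\Omega)$,*

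$$(1-\varepsilon)J(S)\le J(S^\flat)\le\frac{J(S)}{1-\varepsilon}.$$

**Proof.** Gather one letter at a time. When treating $\sigma$, end a cell after the last member of each of its first $m-1$ groups, and regard all ungrouped positions as background. The sequences before and after this operation satisfy the hypotheses of Corollary 2, in either order. Each therefore has at least $1-\varepsilon/q$ times the value of the other. There are at most $q$ operations, and $(1-\varepsilon/q)^q\ge1-\varepsilon$. □

## 7. Optimization problems

### 7.1. Removing the dependence on the horizon

We use a classical consequence of Higman's lemma (see [17], in particular Theorem 4.11). Every closed subset of $\mathbb H(\Omega)$ is a finite union of *products* $\mathcal A_1\perp\dots\perp\mathcal A_\ell$, where each factor is either $\{\varnothing,(\sigma)\}$ for a letter $\sigma$, or $\mathbb H(\Omega')$ for some $\Omega'\subseteq\Omega$. For $\mathbb H(\Omega)$ itself, $\ell=1$.

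**Corollary 3.** *Let $\mathcal I$ be a nonempty union of products with at most $\ell$ factors each, and let $0<\varepsilon<1$. There is an integer $R=\ell\,q^{O(\varepsilon^{-8})}$ such that the following hold for every horizon $T$.*

1. *There is a list of at most $(qR/\varepsilon)^{O(R/\varepsilon)}$ sequences of $\mathcal I$, each of length at most $T$, that does not depend on $J$. For every admissible $J$ on $\mathcal I$, some member of the list attains at least $1-\varepsilon$ times the maximum of $J$ over the sequences of $\mathcal I$ of length at most $T$.*
2. *If $\mathcal I=\mathbb H(\Omega)$ and $T\ge2R/\varepsilon$, this guarantee is attained, within length $T$, by choosing at most $4R/\varepsilon$ letters in succession and repeating each one $u=\lfloor\varepsilon T/(2R)\rfloor$ times.*

**Proof.** Write an optimal sequence as $O^1\perp\dots\perp O^\ell$ according to a product that contains it. From left to right, apply Theorem 2, with accuracy $\varepsilon/2$, to the gain of each part that belongs to a factor $\mathbb H(\Omega')$. Parts over a single letter need no change. The losses telescope as in Step 4 of that theorem.

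We obtain a sequence in the same product with at least $1-\varepsilon/2$ times the optimal value. It consists of at most $R$ pieces. Each piece is either a single letter from a factor $\{\varnothing,(\sigma)\}$ or a run within a factor $\mathbb H(\Omega')$.

If $T<2R/\varepsilon$, list all sequences of $\mathcal I$ of length at most $T$. Otherwise, $u\ge\max\{1,\varepsilon T/(4R)\}$. Shorten each run of length $t$ to length $\lceil(1-\varepsilon/2)t\rceil$. The retained copies can be regarded as chosen uniformly at random, so Lemma 1 shows that at least $1-\varepsilon/2$ of the value remains.

Now round each run length up to a multiple of $u$. The value does not decrease, the sequence stays in the product, and its length is at most $(1-\varepsilon/2)T+Ru\le T$.

It thus suffices to list the sequences of $\mathcal I$ of length at most $T$ that consist of at most $R$ powers, each with exponent one or a multiple of $u$. There are at most $(q(4R/\varepsilon+2))^R$ of them. For $\mathcal I=\mathbb H(\Omega)$, all pieces have lengths divisible by $u$, which proves claim 2. □

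For any fixed fully extendable set over a finite alphabet, the factor $1-1/e$ of [1] can therefore be raised to $1-\varepsilon$, using a number of evaluations independent of $T$.

Claim 2 is also meaningful for large alphabets. Repeating each letter $u$ times turns an admissible function into another admissible function. Hence any approximation algorithm for horizons of length $q^{O(\varepsilon^{-8})}$ extends to all horizons, at the cost of a factor $1-\varepsilon$. The size of the list cannot be made polynomial in $q$ for $\varepsilon<1/e$. Indeed, a nonnegative monotonic submodular function of the set of letters used is admissible, so the lower bound of [3] applies.

### 7.2. Approximation everywhere and arbitrary constraints

In the running example, a mode might be available only in certain time windows, or only after certain other modes. Such constraints are not closed under taking subsequences, and a shuffled sequence may violate them. The two-sided theorem handles them, provided that $J$ itself is admissible on all sequences.

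**Corollary 4.** *Fix $q$ and $\varepsilon$, and let $J$ be admissible on $\mathbb H(\Omega)$.*

1. *After $O(T^q)$ evaluations, chosen independently of $J$, one can estimate $J(S)$ for every $|S|\le T$ within the bounds of Theorem 3.*
2. *Given a nondeterministic finite automaton, one can maximize $J$ over its accepted sequences of length at most $T$ within a factor $(1-\varepsilon)^2$, and minimize it within a factor $(1-\varepsilon)^{-2}$. The running time is polynomial in $T$ and in the size of the automaton.*

**Proof.** Use the notation of Section 6.2. The *skeleton* of $S$ is the subsequence formed by the last members of the groups and by the ungrouped occurrences. Its length is less than $2mq$. The count vector $(n_\sigma)$ and the skeleton together determine $S^\flat$. There are thus at most $(T+1)^qq^{2mq}$ possible sequences $S^\flat$, and evaluating them proves claim 1.

For claim 2, enumerate the count vectors with sum at most $T$. Once the vector is fixed, whether the $i$-th copy of a letter belongs to the skeleton depends only on $i$ and on the letter. Search the graph whose states record the automaton state, the counts read so far, and the skeleton read so far. This graph has polynomial size.

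For every reachable accepting state with the prescribed counts, recover one sequence that leads to it and evaluate $J$. One recovered sequence has the same compression $S^\flat$ as an optimal sequence. Two applications of Theorem 3 give the stated factors. □

## 8. The rate of resampling must be polylogarithmic

By (2), the loss in Theorem 1 and Corollary 2 is at most $(\ln m)^{-1/5+o(1)}$. We now show that it cannot be of smaller order than $(\ln m)^{-2}$.

**Theorem 4.** *For every integer $D\ge1$, there are a finite alphabet, a closed set $\mathcal I$ with a free letter $\sigma$, an admissible $J$ on $\mathcal I$, and sequences $S,S'$ as in Corollary 2, with $2^{D-1}$ cells and $d=2$, such that*

$$J(S')\le\Big(1-\frac1{8D^2+4}\Big)J(S),\qquad J(S)>0.$$

**Proof.** Take a complete binary tree with $n=2^D$ leaves. Each internal node $v$ has its own letter $s_v$, called a separator, which we place between the leaves of its two subtrees. This orders the separators, with one between each pair of adjacent leaves. Let $\mathcal I$ consist of the sequences in which the separators that occur are distinct and in this order, with arbitrarily many copies of $\sigma$ anywhere.

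For a sequence of $\mathcal I$, let $B$ be the set of nodes whose separators occur, and let $A$ be the set of occurrences of $\sigma$. A *placement* assigns to each $\alpha\in A$ a leaf $p(\alpha)$ that lies on the same side as $\alpha$ of every separator present.

Put $c_u=1$ for a leaf $u$, and $c_u=2D\,2^h$ for a node $u$ of height $h\ge1$. Write $\vee$ for the lowest common ancestor. For $A'\subseteq A$, define

$$y_u(A')=\sum_{\alpha\in A'}\frac1{c_{p(\alpha)\vee u}},\qquad F(B,A')=\sum_uc_u\min\{1,\mathbb 1_{u\in B}+y_u(A')\},$$

where $u$ ranges over all nodes, including the leaves. Finally, put

$$J=\min_{A'\subseteq A}\big[\,|A\setminus A'|+F(B,A')\,\big]. \tag{17}$$

*The value does not depend on the placement.* Any two placements are connected by moves of a single occurrence $\alpha$ between adjacent leaves whose separator $s_v$ is absent. Both leaves lie below $v$, so such a move can change $y_u$ only when $u$ is a proper descendant of $v$. For these nodes, $y_u\ge y_v$ under every placement.

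Take a minimizer $A'$ in (17) before the move. There are three cases.

- If $\alpha\notin A'$, the move does not change the value of $A'$.
- If $y_v(A')\ge1$, all affected terms are saturated before and after the move. Again the value does not change.
- If $\alpha\in A'$ and $y_v(A')<1$, removing $\alpha$ from $A'$ lowers the term of $v$ by exactly one, because $v\notin B$. It raises $|A\setminus A'|$ by one and raises no other term. Thus $A'\setminus\{\alpha\}$ is also a minimizer, and the first case applies.

The move therefore cannot increase (17). By symmetry, it cannot decrease it.

*The function is admissible.* Fix a placement for a sequence. Its restrictions are placements for all subsequences. The function $F$ is monotonic and submodular in the positions, as it is a sum of truncated additive functions with nonnegative weights.

The operation (17) preserves both properties. For monotonicity, intersect a minimizer for the larger set with the smaller set. For submodularity, take minimizers for two sets, and use their union and intersection as candidates for the union and intersection of those sets.

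*The two sequences.* Let $S$ contain all separators and one copy of $\sigma$ at each leaf. The internal nodes contribute $2D^2n$ to $F$. Every member of $A'$ saturates its own leaf, so

$$J(S)\ge2D^2n+n.$$

Let $S'$ contain all separators and two copies of $\sigma$ at every second leaf. Taking pairs of sibling leaves as cells, $S$ and $S'$ have the required form. Choose $A'=A$ in (17). The occupied leaves contribute $n/2$, and the other leaves contribute at most

$$n\sum_{h=1}^D\frac{2^{h-1}}{2D\,2^h}=\frac n4.$$

Hence $J(S')\le2D^2n+3n/4$, which proves the claim. □

The derivation of Corollary 2 from Theorem 1 works for any number of cells and adds no loss. Both statements therefore fail for a number of cells as large as $2^{\Omega(\varepsilon^{-1/2})}$. The alphabet in this construction grows with $D$.

## 9. Conclusions

Diminishing returns under insertion, together with the freedom to repeat elements, sharply limit what the order of a sequence can achieve. For admissible functions on $\mathbb H(\Omega)$, a number of randomly shuffled blocks polynomial in $q$ retains nearly all the value of any sequence. For a fixed alphabet, the letter counts and a skeleton of bounded length determine the value up to a small relative error.

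Two questions remain open. The first is whether the number of runs in Theorem 2 can be made linear in $q$ for fixed $\varepsilon$. The second is whether it can be made polynomial in $1/\varepsilon$ for fixed $q$. Theorem 4 shows that a positive answer to the second question cannot come from improving the rate in Theorem 1 alone.
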